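# Training ReLU Networks to Exponential Accuracy with a Deep Basis of Nearly Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Composed triangle waves let a ReLU network approximate $x^2$ to accuracy $2^{-n}$ with $O(n)$ weights. For a general analytic function, the standard constructions repeat this gadget for each of $n$ basis polynomials and use order $n^2$ weights. We show that the repetition is unnecessary. A single network with $O(n\log n)$ weights outputs all of the first $n$ Chebyshev polynomials to accuracy $2^{-n}$. With this network as a target-independent initialization, $n$ steps of gradient descent on $n$ samples learn any analytic function on an interval to uniform error $O(e^{-cn})$, and the output has exactly $2^n$ linear regions at every step. In terms of the size $N$, the error is $\exp(-cN/\log N)$. The established rate is $\exp(-c\sqrt N)$, and no ReLU network can beat $\exp(-CN)$. In dimension $d\ge2$ we determine the optimal rate for weights that depend continuously on the target: it is $\exp(-\Theta(N^{1/d}))$.

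## 1 Introduction

Depth lets a ReLU network create linear regions at an exponential rate, since composing $L$ triangle functions produces $2^L$ of them (Montúfar et al., 2014; Telgarsky, 2015). These regions can be converted into accuracy. A weighted sum of the composed waves approximates $x^2$ within $2^{-n}$ using $O(n)$ weights (Yarotsky, 2017; Liang & Srikant, 2017). Standard random initialization does not produce such networks (Hanin & Rolnick, 2019).

Milkert, Hyde and Laine (2025) therefore built the triangle waves into the parameterization, so that the regions exist at initialization and survive training. The functions their construction represents are not dense, and the only non-affine twice differentiable ones are parabolas. They ask for a dense class of univariate functions that deep networks represent efficiently, and for a more natural multivariate method.

Polynomials are the obvious dense class, and the obstacle is their cost. Accuracy $2^{-n}$ for an analytic target takes about $n$ basis polynomials. Each is normally built with its own multiplication gadget of size $n$, so the error decays exponentially only in the square root of the network size.

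We remove this obstacle. Our contributions are:

- A *deep basis*: one network of size $O((k+\log(1/\varepsilon))\log k)$ that outputs the first $k$ Chebyshev polynomials to accuracy $\varepsilon$ (Section 3).
- A proof that gradient descent from this initialization learns every univariate analytic function at a rate within one logarithm of the best possible for any ReLU network. It keeps exponentially many regions throughout, and it also recovers derivatives and convexity (Section 4).
- An extension to $d$ variables, with matching upper and lower bounds for $d\ge2$ (Section 5).

All proofs are in Appendix A.

## 2 Related Work

### 2.1 Function Approximation

Let $N$ denote network size. Root-exponential rates for analytic functions were proved by E and Wang (2018), Montanelli et al. (2021) and Daubechies et al. (2022). Opschoor, Schwab and Zech (2022) obtain $\exp(-cN^{1/(d+1)})$ in $d$ variables. The closest result to our basis is that of Opschoor and Schwab (2024), who emulate $k$ Chebyshev polynomials with size $O(k\log(k/\varepsilon))$. We replace the product of $k$ and $\log(1/\varepsilon)$ by their sum, up to a factor $\log k$.

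More recently, Lai, Sun and Wang (2026) give rates in which width and depth vary separately. Huang and Zhang (2026) reach size $O(\log^d(1/\varepsilon))$, but by composing a generator that is not piecewise linear. We know of no published ReLU bound for general univariate analytic functions with an exponent of $N$ above $1/2$.

Weights that depend discontinuously on the target can beat the limits that apply to continuous methods (Yarotsky, 2018). Our weights depend affinely on the target.

Several ingredients of the construction are borrowed.

- Switching a vector by the digits of the input appears in ReLU realizations of refinable functions (Daubechies et al., 2023; Bolorkhuu & Gantumur, 2026).
- Computing exponentials digit by digit goes back to Volder (1959).
- Fine scales are known to need fewer degrees of freedom than coarse ones in butterfly algorithms (Candès et al., 2009) and quantized tensor trains (Lindsey, 2023).
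- Our change of polynomial basis follows the method of Bostan et al. (2008).
- The splitting in Section 5 is in the spirit of Paterson and Stockmeyer (1973).

### 2.2 Initialization and Training

Milkert et al. (2025) train the peak locations of their triangle functions and evaluate the method experimentally. Adcock and Dexter (2021) prove that handcrafted polynomial networks with a trained last layer achieve exponential convergence. We follow the latter strategy, with a much smaller network. Our statement about training all weights uses the scale separation of lazy training (Chizat et al., 2019).

## 3 Initialization Construction

A network is a composition of affine maps and the coordinatewise function $\sigma(t)=\max(t,0)$, with no skip connections. Its *size* is the number of neurons plus the number of nonzero weights and biases. We write
$$T(t)=2\sigma(t)-4\sigma(t-\tfrac12),\qquad P_j(x)=\cos\big(j\arccos(2x-1)\big)$$
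for the triangle function and the Chebyshev polynomials on $[0,1]$. The *grid* is $2^{-L}\mathbb Z\cap[0,1]$.

### 3.1 Gates, Exponentials and Tapering

The construction combines three ideas.

The first is a gate. If $|u|\le|t|$, then
$$G(u,t):=\sigma(u+t)-\sigma(t)=u\cdot\mathbf 1[t>0].\tag{1}$$
A neuron can thus switch a signal according to the sign of a triangle wave, provided that the signal is dominated by the wave. We arrange this by making every signal a small multiple of the finest triangle wave $h$. Two copies of the network, one using $h$ and one using $1-h$, then add up to a piecewise linear interpolant.

The second idea is to compute exponentials before polynomials. If $z=\sum_m b_m2^{-m}$, then $e^{\lambda z}$ is the product of the constants $e^{\lambda2^{-m}}$ over the digits $b_m=1$. This takes $O(1)$ gates per digit. We run $K$ such computations in parallel and call them *lanes*. If the values of $\lambda$ are equally spaced on a circle, a Fourier transform turns the lanes into approximate powers of $z$. So far the cost is still quadratic.

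The third idea is to taper the number of lanes. The digits after position $m$ contribute at most $2^{-m}$ to $z$, and the powers of such a small number decay quickly. Only about $(k+L)/m$ lanes are needed to track them. We process the finest digits first, and double the number of lanes by trigonometric interpolation whenever the digit position halves. There are $O(\log k)$ blocks of digits, and the gates in each block cost $O(k+L)$.

### 3.2 The Deep Basis

**Theorem 3.1.** *For all $k\ge2$ and $L\ge1$ there is a ReLU network $\Phi=(\Phi_0,\dots,\Phi_{k-1})$ on $[0,1]$, of size $O((k+L)\log k)$ and depth $O(k+L)$, with the following properties. Each $\Phi_j$ is affine between consecutive grid points, $|\Phi_j-P_j|\le8^{-L}$ on the grid, and*
$$\|\Phi_j-P_j\|_\infty\le3k^44^{-L}.$$

Accuracy $\varepsilon$ therefore costs $O((k+\log(1/\varepsilon))\log k)$. For $k\ge3$ this is optimal up to the factor $\log k$. Producing $k$ outputs needs size $\Omega(k)$. Also, a univariate network with $N$ neurons has at most $2^N$ pieces, so its error on $x^2$ is at least $4^{-N}/8$.

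## 4 One-Dimensional Training Results

For $\rho>1$, let $E_\rho=\{(2+w+w^{-1})/4:1\le|w|<\rho\}$ be the Bernstein ellipse around $[0,1]$. Let $\mathcal A_\rho^d$ be the set of real functions on $[0,1]^d$ that extend holomorphically to $E_\rho^d$ with modulus at most $1$. Every function analytic on the closed cube is a multiple of a member of some $\mathcal A^d_\rho$.

Take $k=L=n$, so that $\Phi$ has size $O(n\log n)$. Attach a linear readout $\theta\in\mathbb R^n$ and let $X$ be the set of zeros of $P_n$. We train by
$$\theta_{t+1}=\theta_t-\tfrac12\nabla\mathcal L(\theta_t),\qquad \mathcal L(\theta)=\frac1{2|X|}\sum_{x\in X}\big(\theta\cdot\Phi(x)-f(x)\big)^2,\tag{2}$$
from any $\theta_0$ with Euclidean norm $|\theta_0|\le1$. Nothing in this procedure depends on $\rho$.

**Theorem 4.1.** *For every $\rho>1$ there are $c,C,n_0>0$ such that the following hold for all $n\ge n_0$ and all $f\in\mathcal A^1_\rho$.*

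*(a) For every $t\ge n$, $\ \|\theta_t\cdot\Phi-f\|_\infty\le Ce^{-cn}$.*

*(b) For every $t\ge n$, the derivative of $\theta_t\cdot\Phi$ is within $Ce^{-cn}$ of $f'$ off the grid. If $\min f''>0$ and $n$ is large enough in terms of this minimum, then $\theta_t\cdot\Phi$ is convex.*

*(c) If $\theta_0$ is random with a density, then almost surely $\theta_t\cdot\Phi$ has exactly $2^n$ linear regions for every $t\ge0$.*

*(d) The bound in (a) can also be reached by training every parameter. There is a scale $S$, depending only on $n$, for which the following works. Multiply the last affine map of $\Phi$ by $S$, start the readout at $\theta_0/S$, and take $n$ steps of gradient descent with step size $1/(2S^2)$ on all weights and biases. Any value $\sigma'(0)\in[0,1]$ may be used.*

In terms of the size $N$, part (a) gives error $O(\exp(-c'N/\log N))$. The lower bound $4^{-N}/8$ for $x^2$ holds for all weights, however they are found. Gradient descent therefore comes within a logarithmic factor in size of the best possible ReLU approximation of the class.

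## 5 Extension to Higher Dimensions

For $\alpha\in\{0,\dots,k-1\}^d$, put $P_\alpha(x)=\prod_iP_{\alpha_i}(x_i)$.

**Theorem 5.1.** *For all $d\ge1$, $k\ge2$ and $L\ge1$ there is a ReLU network $\Phi=(\Phi_\alpha)$ on $[0,1]^d$, of size $O_d(k^{d-1}(k+L)\log k)$ and depth $O_d(k+L)$, such that*
$$\|\Phi_\alpha-P_\alpha\|_\infty\le C_dk^44^{-L}.$$
*With $k=L=n$ and the $n^d$ sample points $X^d$, parts (a) and (d) of Theorem 4.1 hold for all $f\in\mathcal A^d_\rho$. The constants and $S$ may now also depend on $d$.*

For $d\ge2$, moving the trainable weights into a dense middle layer removes the logarithm. Consider an architecture with at most $N$ neurons and parameters in total, together with a rule that assigns weights to each $f\in\mathcal A_\rho^d$ and is continuous for the uniform norm. Let $e_N$ be the infimum of the worst-case uniform error over all such pairs.

**Theorem 5.2.** *Let $d\ge2$ and $k=L=n$. For every $R$ there is an architecture of size $O_d(n^d)$ that computes $\theta\cdot\Phi$ exactly whenever $\|\theta\|_\infty\le R$. One layer depends linearly on $\theta$ and all other layers are fixed. Moreover, for large $N$,*
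$$\exp(-CN^{1/d})\le e_N\le\exp(-cN^{1/d}),$$
*where $c,C>0$ depend only on $d$ and $\rho$.*

## 6 Concluding Remarks

A full polynomial basis costs only a logarithmic factor more than the single parabola on which earlier constructions are built. This is enough to make exponential accuracy trainable at nearly minimal size.

The results have limits. We do not know whether the logarithm in one dimension is necessary. With $k=L=n$ and $d=1$, the network has average width $O(\log n)$, but its widest layers have width of order $n$. The analysis assumes exact arithmetic, and some weights are very large or very small. Finally, the hidden layers move very little in Theorem 4.1(d). The theorem shows that gradient descent can use exponentially many regions supplied at initialization, and makes no claim that it can discover them.

## Impact Statement

This work is theoretical. It reduces the network size known to suffice for high-accuracy regression, and we foresee no specific societal risk.

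## Appendix A: Algorithm and Theory

### A.1 Terminology and Standard Facts

A real signal passes through a layer as $u=\sigma(u)-\sigma(-u)$, and a complex signal is a pair of real ones. Inserting such a layer between two networks shows that sizes add under composition, up to a constant factor.

A *sparse layer of order $K$* is a matrix with $O(K)$ rows, columns and nonzero entries. It costs size $O(K)$, as does its transpose. By the fast Fourier transform, each of the following is a product of $O(\log K)$ such layers: a discrete Fourier transform whose length $K$ is a power of two, and any fixed Toeplitz or Hankel matrix of order $K$.

We use four classical facts (see Trefethen, 2013), applied one variable at a time.

1. **Markov's inequality.** A polynomial $p$ of degree $j$ satisfies $\|p'\|_\infty\le2j^2\|p\|_\infty$ on $[0,1]$.
2. **Bernstein's inequality.** The same polynomial satisfies $|p|\le\rho^j\|p\|_\infty$ on $E_\rho$.
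3. **Coefficient decay.** Every $f\in\mathcal A_\rho^d$ equals $\sum_\alpha c_\alpha P_\alpha$ with $|c_\alpha|\le2^d\rho^{-(\alpha_1+\dots+\alpha_d)}$.
4. **Discrete orthogonality.** The $P_\alpha$ with all $\alpha_i<n$ are orthogonal for the uniform probability measure on $X^d$. Their squared norms lie in $[2^{-d},1]$.

### A.2 Reading Digits from Triangle Waves

Fix a parity $\nu\in\{0,1\}$. For $x\in[0,1]$, put
$$x'=\tfrac12\big(x+(1-\nu)2^{-L}\big),\qquad t_m=T^m(x'),\qquad h_\nu(x)=t_{L+1},$$
where $T^m$ is the $m$-fold composition. For $m\ge1$ we have $T^m(t)=2\operatorname{dist}(2^{m-1}t,\mathbb Z)$. Hence $h_\nu$ equals $1$ at the grid points $i2^{-L}$ with $i\equiv\nu\pmod 2$, vanishes at the other grid points, and is affine in between. In particular, $h_0+h_1=1$.

Let $b_1,\dots,b_L$ be the first binary digits of $x'$. Put $b_0=0$, $b_{L+1}=\nu$, and
$$z_\nu(x)=\sum_{m=1}^{L+1}b_m2^{1-m}.\tag{3}$$
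When $h_\nu(x)>0$, this is the grid point of parity $\nu$ at distance less than $2^{-L}$ from $x$. When $h_\nu(x)=0$, the point $z_\nu(x)$ will only occur in terms that have a zero factor, and we read those terms as zero. Thus $h_0\,g(z_0)+h_1\,g(z_1)$ is the piecewise linear interpolant of a function $g$ on the grid.

**Lemma A.1.** *Let $B_m=(2b_m-1)2^{-L}h_\nu(x)$. For $1\le m\le L$, one layer of constant size maps $(t_{m-1},B_{m-1})$ to $(t_m,B_m)$. Also, $G(u,B_m)=b_mu$ whenever $|u|\le2^{-L}h_\nu(x)$.*

*Proof.* The second claim is (1). For the first, $t_m=T(t_{m-1})$, and we show that
$$B_m=B_{m-1}-2G(B_{m-1},\,2t_{m-1}-1).\tag{4}$$
If $h_\nu(x)=0$, both sides vanish.

Otherwise, let $\varphi$ be the fractional part of $2^{m-1}x'$. Then $t_{m-1}=\varphi$ if $b_{m-1}=0$, and $t_{m-1}=1-\varphi$ if $b_{m-1}=1$. Since $b_m=\mathbf 1[\varphi>1/2]$, we have $b_m\ne b_{m-1}$ exactly when $t_{m-1}>1/2$. Furthermore,
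$$|2t_{m-1}-1|=|2\varphi-1|\ge2^m\operatorname{dist}(x',2^{-L}\mathbb Z)=2^{m-L-1}h_\nu(x)\ge|B_{m-1}|.$$
So (1) applies and gives (4). ∎

### A.3 The Tapered Recursion

In Sections A.3 and A.4, $k\ge2$ is a power of two. Set
$$s=\lceil L/k\rceil+4,\qquad Q=\log_2k+2,\qquad K_q=4k/2^q\quad(0\le q<Q).$$
Then $L+4k\le ks\le L+5k$. Divide the digit positions into blocks
$$J_q=\{1\le m\le L+1:\ 2^qs<s+m\le2^{q+1}s\}.$$
The blocks cover all positions, because $s+L+1\le4ks=2^Qs$.

For a grid point $z$ with digits as in (3), put
$$u_q=\sum_{m\in J_q}b_m2^{-s-m},\qquad y_q=u_q+\dots+u_{Q-1},\qquad y_Q=0.$$
Then $y_0=2^{-s-1}z$ and $y_q\le2^{-2^qs}$.

For a power series $g=\sum_j g_j\zeta^j$, write $\|g\|=\sum_j|g_j|$. Let $\pi_Kg$ be the polynomial of degree less than $K$ obtained by reducing all exponents modulo $K$. The norm is submultiplicative, and
$$\|\pi_Kg\|\le\|g\|,\qquad\|\pi_Kg-g\|\le2\sum_{j\ge K}|g_j|.\tag{5}$$
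Write $P_j(z)=\sum_lp_{jl}z^l$. The network will carry out the following computation.

**Algorithm 1.**

1. Set $A_Q=1$.
2. For $q=Q-1,\dots,0$, set $A_q=\pi_{K_q}\big(A_{q+1}\,e^{ku_q\zeta}\big)$.
3. For $l<k$, set $\mu_l=l!\,(2^{s+1}/k)^l\,[\zeta^l]A_0$, where $[\zeta^l]$ extracts a coefficient.
4. For $j<k$, output $\tau_j(z)=\sum_lp_{jl}\mu_l$.

**Lemma A.2.** *For all $j<k$ and all grid points $z$, $\ |\tau_j(z)-P_j(z)|\le8^{-L}$.*

*Proof.* Let $\delta_q=\|A_q-e^{ky_q\zeta}\|$, so that $\delta_Q=0$. We have
$$A_q-e^{ky_q\zeta}=\pi_{K_q}\Big(\big(A_{q+1}-e^{ky_{q+1}\zeta}\big)e^{ku_q\zeta}\Big)+\big(\pi_{K_q}e^{ky_q\zeta}-e^{ky_q\zeta}\big).$$
By (5),
$$\delta_q\le e^{ku_q}\delta_{q+1}+2\sum_{j\ge K_q}\frac{(ky_q)^j}{j!}.\tag{6}$$

For $0<\lambda\le K$, taking $r=K/\lambda\ge1$ gives
$$\sum_{j\ge K}\frac{\lambda^j}{j!}\le r^{-K}e^{r\lambda}=\Big(\frac{e\lambda}{K}\Big)^K.$$
In our case,
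$$\frac{e\,ky_q}{K_q}\le\frac e4\,2^q\,2^{-2^qs}\le2^{-2^q(s-1)}.$$
Since $2^qK_q=4k$, the sum in (6) is at most $2^{-4k(s-1)}$. Iterating (6), and using $e^{ky_0}\le2^k$ and $Q\le2^k$, we obtain
$$\delta_0\le2Qe^{ky_0}2^{-4k(s-1)}\le2^{6k+1-4ks}.$$

The coefficient of $\zeta^l$ in $e^{ky_0\zeta}$ is $(k2^{-s-1}z)^l/l!$. Since $l!\le k^l$ for $l<k$,
$$|\mu_l-z^l|\le2^{(s+1)k}\delta_0\le2^{7k+1-3ks}.$$
All roots of $P_j$ are positive, so its coefficients alternate in sign. Therefore $\sum_l|p_{jl}|=|P_j(-1)|\le(3+\sqrt8)^j\le8^k$. We conclude that
$$|\tau_j(z)-P_j(z)|\le2^{10k+1-3ks}\le2^{1-2k}8^{-L}\le 8^{-L}.\qquad∎$$

**Lemma A.3.** *Step 4 of Algorithm 1 is a product of $O(\log k)$ sparse layers of order $k$.*

*Proof.* Let $w$ be a formal variable and put $\xi=(1-w)/(1+w)$. Then $1-\xi^2=4w/(1+w)^2$, and the Chebyshev generating function is
$$1+2\sum_{j\ge1}P_j(z)w^j=\frac{1-w^2}{(1+w)^2-4zw}=\xi\sum_{l\ge0}z^l(1-\xi^2)^l.$$
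Comparing coefficients of $z^l$, and setting $M(Y)=\sum_{l<k}\mu_lY^l$, gives
$$\tau_0+2\sum_{1\le j<k}\tau_jw^j\equiv\xi\,M(1-\xi^2)\pmod{w^k}.$$
We compute the right side in three steps.

1. A Taylor shift gives the coefficients of $M(1-Y)$. Reindexing them gives those of $\xi M(1-\xi^2)$ in powers of $\xi$.
2. A second Taylor shift rewrites this polynomial in powers of $1+\xi=2/(1+w)$.
3. We expand in $w$, using $[w^j](1+w)^{-l}=(-1)^j\frac{(l+j-1)!}{j!\,(l-1)!}$ for $l\ge1$. The term $l=0$ affects only the constant coefficient.

Up to signs, a Taylor shift has entries $l!/(i!\,(l-i)!)$ for $i\le l$ and zeros elsewhere. It is therefore a Toeplitz matrix between two diagonal matrices. The third step is a Hankel matrix between two diagonal matrices. All of these have order $O(k)$. ∎

### A.4 Realizing the Recursion

**Lemma A.4.** *For each $\nu\in\{0,1\}$ and $R>0$ there are networks of size $O((k+L)\log k)$ and depth $O(k+L)$, with constants independent of $R$, that compute*
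$$(x,h_\nu(x),v)\ \longmapsto\ \big(v\,\tau_j(z_\nu(x))\big)_{j<k}\qquad\text{when }|v|\le Rh_\nu(x),\tag{7}$$
$$(x,h_\nu(x),v_0,\dots,v_{k-1})\ \longmapsto\ \sum_{j<k}v_j\,\tau_j(z_\nu(x))\qquad\text{when all }|v_j|\le Rh_\nu(x).\tag{8}$$

*Proof.* We carry $x$ and $h_\nu(x)$ through every layer, at constant cost per layer. We first construct (7).

*Lanes.* At the start of block $q$, the lanes hold the numbers $vA_{q+1}(\omega)$, where $\omega$ ranges over the $K_q$-th roots of unity. The map $\pi_{K_q}$ does not change values at these roots. To obtain $vA_q(\omega)$, it therefore suffices to apply, for each $m\in J_q$, the update
$$a_\omega\ \longleftarrow\ a_\omega+b_m\big(e^{k\omega2^{-s-m}}-1\big)a_\omega.\tag{9}$$

*Gates.* For $m=L+1$, the digit is the constant $\nu$, so (9) is a fixed linear map. For $m\le L$, we implement multiplication by $b_m$ with the gate $G(\cdot,B_m)$, separately on real and imaginary parts.

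The gate requires its argument to be at most $2^{-L}h_\nu(x)$ in absolute value. Each intended argument is $v$ times a function of the digits. There are finitely many digit strings, so all these functions are bounded by some constant $M$. We multiply $v$ by $2^{-L}/(MR)$ on entry and undo this factor on exit. By induction over the layers, every gate then acts exactly as intended. This includes the case $h_\nu(x)=0$, where all lanes vanish.

*Cost of a block.* The updates (9) commute, so we may apply them in increasing order of $m$. In each block we restart Lemma A.1 from $(t_0,B_0)$ and apply (9) as the required $B_m$ become available. Block $q$ then takes $O(2^qs)$ layers, each of size $O(K_q)$. This includes the layers that only carry the lanes forward. Its total size is $O(2^qsK_q)=O(ks)$.

*Transitions.* The polynomial $A_q$ has degree less than $K_q$. An inverse Fourier transform of the lanes therefore gives the coefficients of $vA_q$. For $q>0$, padding with zeros and applying a transform of length $K_{q-1}$ gives the starting lanes of the next block. For $q=0$, we apply Steps 3 and 4 of Algorithm 1, using Lemma A.3.

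*Totals.* The size is
$$O\Big(Qks+\sum_qK_q\log K_q+k\log k\Big)=O((k+L)\log k).$$
The depth is $O\big(\sum_q2^qs+\log^2k\big)=O(k+L)$.

*The map (8).* For fixed digits, the network just built acts on its lanes as a product of real matrices. Each is a fixed sparse layer or a block diagonal matrix of the form $I+b_mD_m$. The map (8) is the transpose of this product.

We apply the transposed factors in reverse order. Within a block they still commute, so the digits can again be read in increasing order. Each gate argument is now a linear combination of the $v_j$ with coefficients depending on the digits, so a fixed rescaling again makes all gates valid. The size and depth bounds are unchanged. ∎

### A.5 Construction of the Basis

*Proof of Theorem 3.1 and of the first assertion of Theorem 5.1.* If $k$ is not a power of two, round it up and discard the extra outputs at the end.

For $x\in[0,1]^d$ and $\nu\in\{0,1\}^d$, put $w_i=h_1(x_i)$ and
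$$H_\nu(x)=\sigma\Big(\min_{i:\,\nu_i=1}w_i-\max_{i:\,\nu_i=0}w_i\Big).$$
An empty minimum is $1$ and an empty maximum is $0$. This is the length of the set of $\lambda\in[0,1]$ for which $\mathbf 1[w_i>\lambda]=\nu_i$ for all $i$. Consequently,
$$\sum_\nu H_\nu(x)=1,\qquad\sum_{\nu:\,\nu_i=a}H_\nu(x)=h_a(x_i)\quad(a=0,1).\tag{10}$$
In particular, $H_\nu(x)\le h_{\nu_i}(x_i)$. All the $h_a(x_i)$ and $H_\nu(x)$ can be computed with size and depth $O_d(L)$.

Let $z_\nu(x)=(z_{\nu_i}(x_i))_{i\le d}$ and $\tau_\alpha(z)=\prod_i\tau_{\alpha_i}(z_i)$. Define
$$\Phi_\alpha(x)=\sum_\nu H_\nu(x)\,\tau_\alpha(z_\nu(x)).\tag{11}$$

To compute (11), fix $\nu$, start from the signal $H_\nu(x)$, and apply (7) to each coordinate in turn. Stage $i$ uses $k^{i-1}$ parallel copies of that network. Since $|\tau_j|\le2$, its inputs are bounded by $2^dh_{\nu_i}(x_i)$, so Lemma A.4 applies with $R=2^d$. Summing over $\nu$ gives $\Phi$, with the stated size and depth.

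For the error, (10) gives $\sum_\nu H_\nu(x)z_\nu(x)=x$. Each point $z_\nu(x)$ with nonzero weight is within $2^{-L}$ of $x$ in every coordinate. By Markov's inequality, all second partial derivatives of $P_\alpha$ are bounded by $4k^4$. The linear terms in Taylor's formula cancel, so
$$\Big|\sum_\nu H_\nu(x)P_\alpha(z_\nu(x))-P_\alpha(x)\Big|\le2d^2k^44^{-L}.$$
By Lemma A.2, replacing $P_\alpha$ with $\tau_\alpha$ in the sum changes it by at most $(1+8^{-L})^d-1\le(2^d-1)8^{-L}$. This proves the error bounds in both theorems.

For $d=1$, formula (11) is the piecewise linear interpolant of $\tau_j$. This gives the remaining claims of Theorem 3.1. ∎

### A.6 Convergence of Gradient Descent

*Proof of Theorem 4.1 and of the second assertion of Theorem 5.1.* We prove (a) and (d) for all $d$. Constants may depend on $d$ and $\rho$ and may change from line to line.

Let $\eta=\max_\alpha\|\Phi_\alpha-P_\alpha\|_\infty\le Cn^44^{-n}$. Let $\mathbf c$ be the vector of Chebyshev coefficients of $f$ with all $\alpha_i<n$. Coefficient decay gives
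$$\varepsilon_n:=\|\mathbf c\cdot\Phi-f\|_\infty\le C(\rho^{-n}+\eta).\tag{12}$$

**(a)** Let $A$ be the square matrix with entries $n^{-d/2}\Phi_\alpha(x)$, for $x\in X^d$, and let $y=n^{-d/2}(f(x))_{x\in X^d}$. Then $\mathcal L(\theta)=\frac12|A\theta-y|^2$.

Replacing $\Phi_\alpha$ by $P_\alpha$ changes $A$ by at most $n^{d/2}\eta$ in Frobenius norm. By discrete orthogonality, the eigenvalues of $A^\top A$ therefore lie in $[2^{-d-1},3/2]$ for large $n$.

Put $\theta^*=A^{-1}y$ and $\gamma=1-2^{-d-2}$. Then $|\theta^*|\le C$ and $|\theta^*-\mathbf c|\le C\varepsilon_n$. The iteration (2) reads
$$\theta_{t+1}-\theta^*=\big(I-\tfrac12A^\top A\big)(\theta_t-\theta^*),\tag{13}$$
and the matrix in (13) has eigenvalues in $[1/4,\gamma]$. Hence
$$|\theta_t-\mathbf c|\le C(\varepsilon_n+\gamma^t).\tag{14}$$
Since $|\Phi_\alpha|\le2$,
$$\|\theta_t\cdot\Phi-f\|_\infty\le\varepsilon_n+2n^{d/2}|\theta_t-\mathbf c|.$$
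For $t\ge n$ this is at most $Ce^{-cn}$.

**(b)** Let $d=1$, $t\ge n$, and $p=\sum_j(\theta_t)_jP_j$. By (14), coefficient decay and Markov's inequality, $\|p-f\|_{C^2}\le Ce^{-cn}$.

The network $\theta_t\cdot\Phi$ interpolates grid values that differ from those of $p$ by at most $C\sqrt n\,8^{-n}$. Its slopes are therefore within $C(e^{-cn}+2^{-n}+\sqrt n\,4^{-n})$ of $f'$. Its second differences on the grid are at least
$$4^{-n}\big(\min f''-Ce^{-cn}-C\sqrt n\,2^{-n}\big).$$
If $\min f''>0$, these are positive for large $n$, which proves convexity.

**(c)** At each interior grid point, the second difference of $\theta\cdot\Phi$ is a linear functional of $\theta$. It is nonzero, because the second difference of $\Phi_2$ is at least $16\cdot4^{-n}-4\cdot8^{-n}>0$. So, outside finitely many hyperplanes of parameters, the output bends at every interior grid point and nowhere else. It then has exactly $2^n$ linear regions.

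By (13), $\theta_t$ is an invertible affine function of $\theta_0$, so it has a density. It almost surely avoids these hyperplanes, simultaneously for all $t$.

**(d)** Write the last affine map of the scaled network as $SU$ and its readout as $\theta/S$. Let $w$ collect all earlier parameters. The output is $\theta\cdot\Phi(x;U,w)$, which does not involve $S$. By the chain rule, gradient descent on the actual parameters with step size $1/(2S^2)$ becomes
$$\theta\leftarrow\theta-\tfrac12\partial_\theta\mathcal L,\qquad U\leftarrow U-\tfrac12S^{-4}\partial_U\mathcal L,\qquad w\leftarrow w-\tfrac12S^{-2}\partial_w\mathcal L.$$

On bounded parameter sets, the backpropagated derivatives $\partial_U\mathcal L$ and $\partial_w\mathcal L$ are bounded, whatever value in $[0,1]$ is used for $\sigma'(0)$. The derivative $\partial_\theta\mathcal L$ involves only values of the network, so it is Lipschitz in $(\theta,U,w)$ on such sets. These bounds are uniform over $\|f\|_\infty\le1$.

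Let $(U_0,w_0)$ be the initial values. By induction on $t\le n$, for large $S$ the parameters after $t$ steps are within $C_{n,d}S^{-2}$ of $(\theta_t,U_0,w_0)$. On bounded sets the output is Lipschitz in the parameters, uniformly in $x$. Choose $S$ so large that the final output is within $2^{-n}$ of $\theta_n\cdot\Phi$, and apply (a). ∎

### A.7 The Optimal Rate in Higher Dimensions

*Proof of Theorem 5.2.* **Upper bound.** Fix $\nu\in\{0,1\}^d$. Apply only the first $d-1$ stages of Section A.5. With size $O_d(n^{d-1}\log n)$, this produces
$$v_\beta=H_\nu(x)\prod_{i<d}\tau_{\beta_i}(z_{\nu_i}(x_i)),\qquad\beta\in\{0,\dots,n-1\}^{d-1}.$$
A dense layer with $O(n^d)$ weights then forms
$$v'_j=\sum_\beta\theta_{(\beta,j)}v_\beta,\qquad 0\le j<n.$$
If $\|\theta\|_\infty\le R$, then $|v'_j|\le R(2n)^dh_{\nu_d}(x_d)$. We may therefore apply (8) in the last coordinate, at cost $O(n\log n)$. By (11), the sum of the results over $\nu$ is exactly $\theta\cdot\Phi(x)$.

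The total size is $O_d(n^d)$, and $\theta$ enters only the dense layer. Take $R=2^d$ and $\theta=\mathbf c$, which is a continuous linear function of $f$. By (12), the error is at most $Ce^{-cn}$. Choosing $n$ proportional to $N^{1/d}$ proves the upper bound on $e_N$.

**Lower bound.** We use the argument of DeVore, Howard and Micchelli (1989). Let $k=\lfloor N^{1/d}\rfloor+1$, so that $k^d>N$. Consider the real polynomials of degree less than $k$ in each variable whose uniform norm on $[0,1]^d$ equals $\rho^{-dk}$. They form a sphere in a space of dimension $k^d$, and they all lie in $\mathcal A_\rho^d$ by Bernstein's inequality.

A continuous rule for the weights maps this sphere into $\mathbb R^N$. By the Borsuk–Ulam theorem, some pair $p,-p$ receives the same weights. The resulting network has error at least $\rho^{-dk}$ on one of the two. Hence $e_N\ge\rho^{-d(N^{1/d}+1)}$. ∎
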